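# Sampling matchings in parallel with nearly linear work

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized parallel algorithm that, on any simple graph with $n$ vertices and $m$ edges, outputs a matching within variation distance $\epsilon$ of uniform. Counting arithmetic operations at unit cost, it takes $\log^{O(1)}(n/\epsilon)$ time and $(m+n)\log^{O(1)}(n/\epsilon)$ work. The same bounds hold for the monomer–dimer distribution at any fixed activity. The best previous time with nearly linear work was $\tilde O(\min\{\Delta,m^{1/3},\sqrt n\})$, where $\Delta$ is the maximum degree. The algorithm generates exact samples for slightly perturbed vertex weights, and removes the perturbation by mating along alternating paths.

## 1 Introduction

An *almost uniform generator* receives an instance and a tolerance $\epsilon$, and returns a solution whose distribution is within variation distance $\epsilon$ of uniform. For the matchings of a graph, the classical generator runs a rapidly mixing Markov chain [JS89]. It also handles the *monomer–dimer distribution* $\Pi_\lambda$ of *activity* $\lambda$, in which a matching $M$ has probability proportional to $\lambda^{|M|}$. Miao and Yin [MY26] recently proved that, for fixed $\lambda$, a nearly linear number of single-edge updates suffices.

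The parallel question is harder. A maximum matching can be found in RNC [MVV87], but following a prescribed trajectory of the usual chains is P-complete [Ten95, DSS96]. Díaz, Serna and Spirakis [DSS96] proposed to mate matchings instead, and stated an RNC generator with $O(\log n)$ steps and $O(n^7)$ processors. We keep the idea of mating, but cannot use their analysis: Section 7 shows that their system needs $\Omega(\sqrt n)$ generations on some trees.

Later samplers simulate single-edge updates in parallel. That of Harris, Kolmogorov, Liu, Yin and Zhang [HKL+26] takes $\tilde O(\Delta^4)$ time on $\tilde O(m\Delta)$ processors. The closest result to ours is due to Miao and Yin [MY26], who obtain $\tilde O(m+n)$ work and $\tilde O(\min\{\Delta,m^{1/3},\sqrt n\})$ time.

We show that **polylogarithmic time and nearly linear work can be attained together, on every simple graph and at every fixed activity** (Theorem 4). Our model is a CREW PRAM with unit-cost real arithmetic, including $\exp$, $\log$ and uniform random reals. As in [MY26], bit complexity is not analyzed.

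The algorithm has three parts.

1. The field dynamics of [CFYZ21], together with an inequality of [MY26], reduces the problem to a polylogarithmically small activity.
2. At that activity, we build a matching by inserting the vertices in a few batches. Its distribution is exactly of monomer–dimer type, but with random vertex weights. We calibrate the process so that these weights end close to 1.
3. A logarithmic number of matings with such matchings removes the remaining bias.

Section 2 defines the mating rule, and Section 3 bounds its mixing time. Sections 4 and 5 describe the insertion process and its calibration. Section 6 gives the parallel implementation and the main theorem. Section 7 treats the system of [DSS96], and Section 8 lists open problems.

## 2 The mating rule and its Markov chain

Let $G=(V,E)$ be a simple graph with at most $n$ vertices, where $n\ge2$. The *pieces* of a matching are its edges and its free vertices. For positive vertex weights $y$, let $\Pi_{\lambda,y}$ give $M$ probability
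$$\frac1{Z_\lambda(y)}\,\lambda^{|M|}\prod_{v\text{ free}}y_v .$$
Multiplying $y$ by $c$ and $\lambda$ by $c^2$ does not change this distribution.

Fix a sufficiently large constant $C$, and put
$$\ell=\lceil C\log(n/\epsilon)\rceil,\qquad \eta=\ell^{-3},\qquad \alpha=\ell^{-7},\qquad \gamma=\ell^{-20},\qquad \lambda_0=\gamma/(1-\eta)^2 .$$
A quantity is *negligible* if it is at most $(n\ell)^{O(1)}e^{-\Omega(\ell)}$. An event holds *whp* if it fails with negligible probability. Implicit constants are absolute unless indicated. In this section and the next, $\Pi=\Pi_{\lambda_0}$.

**Definition 1 (Mating rule).** *Let $1\le y_v\le1+3\eta$ for all $v$. Given a left parent $M$:*

(0) *Draw an independent right parent $M'$ from $\Pi_{\lambda_0,y}$.*

(1) *Mark each free vertex $v$ of $M'$ independently with probability $1-1/y_v$.*

(2) *The offspring agrees with $M$ on the components of $(V,M\cup M')$ that contain a mark, and with $M'$ elsewhere.*

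Exchanging alternating components is a classical device [HL72, JS89]. The *trace* $\Gamma$ of a mating records the marked components, their marks, and the pieces of both parents on them.

**Lemma 1.** *Given $M$ and $\Gamma$, the offspring outside $\Gamma$ has distribution $\Pi$ on $G-V(\Gamma)$. Moreover, $\Pi$ is stationary for the mating rule.*

*Proof.* A right parent $M'$ with set of marks $R$ has weight $\lambda_0^{|M'|}\prod_{v\in R}(y_v-1)$. Prescribing $\Gamma$ fixes this pair on $V(\Gamma)$ and forbids marks outside. It imposes no other condition on the pair, which proves the first claim.

It also follows that $\Pr(\Gamma\mid M)$ has the same value for every $M$ containing the recorded pieces. So if $M$ has distribution $\Pi$, then given $\Gamma$ its restriction to $G-V(\Gamma)$ has distribution $\Pi$ too. □

## 3 Analyzing the mixing rate

We start with a variance bound, proved by the Bochner method of [BCDP06]. Related bounds for matchings appear in [CCC+25] and [MY26, Appendix A]. We shall need the coefficient of the vertex term to be exactly 1.

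**Lemma 2.** *Give each matching a probability proportional to $\prod_{e\in M}\lambda_e$, where $0<\lambda_e\le1/2$. Let $p_o$ be the probability that $o$ is a piece. Given real numbers $a_o$, let $F(M)$ be their sum over the pieces of $M$. Then*
$$\operatorname{Var}F\le\sum_va_v^2p_v+2\sum_ea_e^2p_e .$$

*Proof.* Call $e$ *addable* if both its ends are free. For any functions $h_e$,
$$\mathbb E\sum_{e\in M}h_e(M-e)=\mathbb E\sum_{e\text{ addable}}\lambda_eh_e(M).\tag{1}$$
For a function $g$, put $\varphi_e(M)=g(M+e)-g(M)$ if $e$ is addable, and $\varphi_e(M)=0$ otherwise. Let
$$\mathcal Lg(M)=\sum_{e\in M}\varphi_e(M-e)-\sum_e\lambda_e\varphi_e(M).$$
The operator $-\mathcal L$ generates an irreducible reversible chain, so we can choose $g$ with $\mathcal Lg=F-\mathbb EF$. By (1),
$$\operatorname{Var}F=\mathbb E\sum_e\lambda_e\varphi_e(M)\,\big(F(M+e)-F(M)\big).\tag{2}$$
Write $\psi_{ee'}(M)=\varphi_{e'}(M+e)-\varphi_{e'}(M)$, which is symmetric in disjoint addable edges $e,e'$. Then $F(M+e)-F(M)$ equals
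$$\varphi_e(M)+\sum_{e'\in M}\psi_{ee'}(M-e')-\sum_{e'\text{ addable to }M+e}\lambda_{e'}\psi_{ee'}(M)+\sum_{e'\cap e\ne\emptyset}\lambda_{e'}\varphi_{e'}(M).$$
By (1), the two middle terms contribute $\mathbb E\sum\lambda_e\lambda_{e'}\psi_{ee'}^2\ge0$ to (2). Put $\Phi_v=\sum_{e\ni v}\lambda_e\varphi_e$. The last term contributes $\mathbb E\big(\sum_v\Phi_v^2-\sum_e\lambda_e^2\varphi_e^2\big)$. Hence
$$\operatorname{Var}F\ge\tfrac12\,\mathbb E\sum_e\lambda_e\varphi_e^2+\mathbb E\sum_v\Phi_v^2 .\tag{3}$$
On the other hand, $F(M+uv)-F(M)=a_{uv}-a_u-a_v$, so (2) reads
$$\operatorname{Var}F=\mathbb E\sum_e\lambda_ea_e\varphi_e-\mathbb E\sum_va_v\Phi_v .$$
Here $\Phi_v=0$ unless $v$ is free, and $\lambda_e\Pr(e\text{ addable})=p_e$. Cauchy–Schwarz and (3) finish the proof. □

The Hessian of $\log Z_\gamma(y)$ in direction $a$ is $\operatorname{Var}\big(\sum_{v\text{ free}}a_v/y_v\big)-\sum_va_v^2p_v/y_v^2$. Taking $\lambda_{uv}=\gamma/(y_uy_v)$ in Lemma 2, we get:

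**Corollary 1.** *$Z_\gamma(y)$ is log-concave on the set where all $y_v\ge1/4$.*

Let $D$ denote relative entropy. For a distribution $\nu$ on matchings and $S\subseteq V$, let $\nu_S$ be the distribution of the set of pieces meeting $S$. The next lemma is a form of entropic independence [AJK+22].

**Lemma 3.** *If $S$ contains each vertex independently with probability $1-e^{-t}$, then $\mathbb E_SD(\nu_S\|\Pi_S)\le O(\ell t)\,D(\nu\|\Pi)$.*

*Proof.* Take $F$ as in Lemma 2, with all $|a_o|\le1$. For $0\le r\le1$, let $Q(r)$ be the value of $\sum_oa_o^2p_o$ under $\Pi$ tilted by $e^{rF}$. The tilted activities are at most $e^3\lambda_0$. Lemma 2 therefore bounds the tilted variance of $F$ by $2Q(r)$, and with Cauchy–Schwarz it gives $Q'\le2Q$. Integrating,
$$\log\mathbb E_\Pi e^F\le\mathbb E_\Pi F+8Q(0).$$

Let $\nu_o$ and $p_o$ be the probabilities of the piece $o$ under $\nu$ and $\Pi$. Choose $a_o=(\nu_o-p_o)/(16(\nu_o+p_o))$. The variational formula for relative entropy gives
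$$D(\nu\|\Pi)\ge\frac1{32}\sum_o\frac{(\nu_o-p_o)^2}{\nu_o+p_o}.$$
Every $p_o$ is at least $\lambda_0/n^2$. Separating the cases $\nu_o\le3p_o$ and $\nu_o>3p_o$, we find
$$\nu_o\log\frac{\nu_o}{p_o}-\nu_o+p_o\le O(\ell)\,\frac{(\nu_o-p_o)^2}{\nu_o+p_o}.$$
Thus $\sum_vD(\nu_{\{v\}}\|\Pi_{\{v\}})\le O(\ell)D(\nu\|\Pi)$.

The same holds after conditioning on some pieces, since that leaves $\Pi$ on an induced subgraph. Generate $S$ by a Poisson number, of mean $t|V|$, of uniform vertex draws. By the chain rule, each draw adds at most $O(\ell/|V|)D(\nu\|\Pi)$ in expectation. □

**Theorem 1.** *Starting from any matching, $\ell$ successive matings produce a distribution at negligible variation distance from $\Pi$. The weights $y$ may differ between matings.*

*Proof.* We show that the trace can be generated by reading the left parent only on a sparse random set.

Fix $M$ and explore $\Gamma$ by asking questions about the right parent. Go through the vertices in order. For each one outside the components already explored, ask whether it is marked, and if so *visit* it. To visit $v$, read its piece in $M$. If $v$ is free, the component is complete. If $v$ is matched to $u$, ask for the piece and mark of $u$ in $M'$. If $M'$ matches $u$ to $v'$, visit $v'$; otherwise the component is complete. The conditional distribution of each answer depends only on what has been seen so far.

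We claim that, before any question, the conditional probability of a later visit to a given vertex $v$ is at most $\rho=\lambda_0+6\eta$.

- When we ask for the piece of $u$, the answer $uv$ is at most $\lambda_0$ times as likely as the answer "free", as deleting $uv$ from $M'$ shows. The answer "free" ends the current component. So this component visits $v$ with probability at most $\lambda_0$.
- Once the current component is complete, condition also on $M'$. A later visit to $v$ requires a mark at one of the at most two ends of its component. This has probability at most $6\eta$.

We now use soft local times [PT15]. Give each vertex $v$ an independent exponential clock $E_v$ of mean 1. To answer a question, run one clock for each possible answer, at a speed equal to the conditional probability of that answer, until one expires. An answer that causes a visit to $v$ uses what remains of $E_v$. Other answers use fresh clocks. By memorylessness, the answers have the correct distribution.

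At any stopping time, the expected future consumption of $E_v$ equals the probability that it will expire, which is at most $\rho$. By repeated use of Markov's inequality, the consumption reaches $t=2\rho\ell$ with probability at most $2^{-\ell}$. So, except with probability $\delta=n2^{-\ell}$, every visited vertex belongs to $S=\{v:E_v\le t\}$.

Let $K$ be the transition matrix of the mating. Let $\tilde K$ perform the exploration and complete the offspring as in Lemma 1, but output a failure symbol instead of visiting a vertex outside $S$. The clocks are independent of $M$, and $\ell t=O(1/\ell)$. Data processing and Lemma 3 give
$$D(\nu\tilde K\|\Pi\tilde K)\le\tfrac12D(\nu\|\Pi).$$
On matchings, $K-\tilde K$ is nonnegative with row sums at most $\delta$. The failure symbol contributes at least $-\delta$ to the left side above. With $\Pi_{\min}=\min_M\Pi(M)$, the log-sum inequality yields
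$$D(\nu K\|\Pi)\le\tfrac12D(\nu\|\Pi)+\delta\big(1+\log(1/\Pi_{\min})\big).$$
Since $\log(1/\Pi_{\min})=O(n\ell)$, iteration and Pinsker's inequality prove the theorem. □

## 4 Generating the right parents

By rescaling, it is enough to sample from $\Pi_{\gamma,y}$ for a known vector $y$ with all $|y_v-1|\le\eta$. This vector may be random.

For a vector $z$ and a set $S$ of vertices, write
$$L_v(z,S)=\gamma\sum_{w\in S\cap N(v)}z_w,\qquad f_v(z)=\frac1{z_v}-L_v(z,V).$$
The equation $f(z)=1$ is the mean-field form of the monomer recursion. A fixed point of that recursion is also the starting point of the counting algorithm in [YZ26].

**Lemma 4.** *Let $A,A',c,z,z'$ be positive vectors on $U\subseteq V$. Suppose that $1/z_w=A_w+c_wL_w(z,U)$ and $1/z'_w=A'_w+c_wL_w(z',U)$ for all $w\in U$. Then*
$$\max_w|\log(z_w/z'_w)|\le\max_w|\log(A_w/A'_w)|.$$

*Proof.* Let $t$ be the left side. By symmetry, assume $z_w=e^tz'_w$ for some $w$. As $L_w(z,U)\ge e^{-t}L_w(z',U)$, the two equations at $w$ force $A_w\le e^{-t}A'_w$. □

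Lemma 9 below shows that such equations have solutions and computes them. Use it to find a positive vector $x$ with $1\le f_v(x)\le1+\gamma$ for all $v$. Then
$$1/(2n)\le x_v\le1,\qquad 1+L_v(x,V)\le1/x_v .\tag{4}$$

We divide $V$ into batches. For $s=1,\frac12,\frac14,\dots,2^{-\lceil\log_22n\rceil}$, form $10\ell^2$ successive batches from the vertices with $s/2<x_v\le s$. Each such vertex not yet placed joins the next batch with probability $1/(10\ell)$. Whp every vertex is placed.

Call the batches $B_1,\dots,B_J$, where $J=O(\ell^3)$, and let $s_j$ be the value of $s$ for $B_j$. Put $I_j=\bigcup_{i<j}B_i$ and $U_j=V\setminus I_j$. Number the vertices batch by batch. We write ${<}v$, ${>}v$ and $(u,v)$ for intervals in this order. By construction,
$$x_w\le s_j\ \text{ on }U_j,\qquad x_u>s_j/2\ \text{ on }I_{j+1}.\tag{5}$$
A Chernoff bound gives $L_u(x,B_j)\le L_u(x,U_j)/(5\ell)+\gamma\ell$ whp. We may therefore assume that, for all $u$ and $j$,
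$$L_u(x,B_j)\le\frac{1+L_u(x,U_{j+1})}{4\ell}.\tag{6}$$

The following process takes a *budget* $b_v\ge1/2$ for each vertex. It inserts the vertices in order, maintaining a matching and weights $y$ on those already inserted.

**Insertion of vertex $v$:**

(0) Each free neighbor $u<v$ draws $T_u$ uniformly from $[0,y_u/\gamma]$. Vertex $v$ draws an exponential $T_v$ of rate $b_v$.

(1) Let $\tau_v$ be the minimum of these numbers and $\ell x_v$. If $\tau_v=T_u$ for a neighbor $u$, add the edge $uv$.

(2) Subtract $\gamma\tau_v$ from $y_u$ for every neighbor $u<v$, free or not. Set $y_v=b_v$.

(3) Abort if $\tau_v=\ell x_v$, or if $y_u<\frac12(1+L_u(x,{>}v))$ for some $u\le v$.

After an abort, the state is frozen and all later $\tau_w$ are 0. Weights never fall below $\frac12-\gamma\ell\ge\frac14$. Let $\delta_v$ be the probability of an abort at or before $v$, and put $\bar\tau_v=\mathbb E\tau_v$. Both depend only on the budgets up to $v$.

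As in the randomness recycler of Fill and Huber [FH00], the state has an exact distribution conditional on a record of the run.

**Lemma 5.** *On the event that there is no abort before $v$ and $\tau_v<\ell x_v$, the joint density of $(\tau_u)_{u\le v}$ and the current matching $M$ is*
$$\exp\Big(-\sum_{u\le v}b_u\tau_u\Big)\,\gamma^{|M|}\prod_{u\le v,\ u\text{ free}}y_u .$$

*Proof.* We use induction on $v$. Let $y$ and $y'$ be the weights before and after inserting $v$. Given the old matching, the density of $\tau_v$ with $v$ left free is $b_ve^{-b_v\tau_v}\prod_wy'_w/y_w$, where $w$ ranges over the old free vertices. The density with $uv$ added is $(\gamma/y_u)e^{-b_v\tau_v}\prod_{w\ne u}y'_w/y_w$.

In both cases, multiplying by the old matching's weight under $y$ gives $e^{-b_v\tau_v}$ times the new matching's weight under $y'$. The new matching determines the old one. □

Summing over $M$, the density of $\tau$ is $e^{-\sum b_u\tau_u}Z_\gamma(y(\tau))$, where $Z_\gamma$ refers to the inserted vertices and $y(\tau)$ is affine and nonincreasing. The conditions for not aborting are upper bounds on nonnegative linear forms in $\tau$. By Corollary 1, this density is therefore *log-concave and nonincreasing in each coordinate*. This holds both on the event of Lemma 5 and on the event of no abort through $v$.

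**Lemma 6.** *Suppose $\delta_v\le\gamma/(n\ell)$. Fix real numbers $a_u$ for $u\le v$, and put*
$$Y=\sum_ua_u(\tau_u-\bar\tau_u),\qquad \sigma^2=\sum_ua_u^2x_u^2 .$$
*Then $\mathbb EY^2\le5\ell^2\sigma^2$. The probability that there is no abort through $v$ and $|Y|>3\ell^2\sigma$ is at most $e^{1-\ell}$.*

*Proof.* Condition on no abort through $v$. We follow Klartag [Kla13, Section 6] and substitute $r_u=\sqrt{\tau_u}$. By the preceding paragraph, $r$ has a density $e^{-W}$ on a convex set, with $\nabla^2W\succeq\operatorname{diag}(r_u^{-2})$. The Brascamp–Lieb inequality [BL76],
$$\operatorname{Var}F\le\mathbb E\langle(\nabla^2W)^{-1}\nabla F,\nabla F\rangle,$$
bounds the conditional variance of $Y$ by $4\sum_ua_u^2\mathbb E\tau_u^2\le4\ell^2\sigma^2$.

The conditional distribution of $Y$ is log-concave. Hence it deviates from its mean by more than $\ell$ standard deviations with probability at most $e^{1-\ell}$ [LV07]. Finally, $Y$ ranges over an interval of length at most $\ell\sqrt n\,\sigma$. Removing the conditioning thus changes the mean by at most $\sigma$ and adds at most $\ell^2\sigma^2$ to the variance. □

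Put $N_v=b_v+L_v(\bar\tau,{<}v)$. We call $v$ *safe* if $|x_vN_v-1|\le1/4$ and
$$b_u-L_u(\bar\tau,(u,v))\ge\tfrac23\big(1+L_u(x,{>}v)\big)\quad\text{for all }u\le v.\tag{7}$$

**Lemma 7.** *If all vertices up to $v$ are safe, then $\delta_v$ is negligible and $1/\bar\tau_v=N_v\pm O(\ell^5\gamma)$.*

*Proof.* We prove by induction both the formula and the bound $\delta_v-\delta_{v-1}=O(n2^{-\ell/32})$. In particular, we may assume that $\bar\tau_u\le2x_u$ for $u<v$, and that Lemma 6 applies to these vertices.

*The mean.* Regard the insertion of each $u$ as lasting $\tau_u$ units of time, with the weights decreasing continuously. Let $X_u=1/y_u$ if $u$ has been inserted and is free, and let $X_u=0$ otherwise. Similar reciprocal weights are used in online matching [BSVW24].

During its own insertion, $X_u$ jumps to $1/b_u$ at rate $b_u$. During that of a later neighbor, it grows at speed $\gamma X_u^2$ and drops to 0 at rate $\gamma X_u$. So $X_u$ minus the time spent so far on $u$ is a bounded martingale. These martingales have finite variation and no common jumps, so they are orthogonal.

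Let $R=b_v+L_v(X,{<}v)$ just before $v$ is inserted. Then $\mathbb ER=N_v$. For $u<v$ we have $\mathbb E(X_u-\tau_u)^2\le(4+\ell)\bar\tau_u$. Orthogonality, Lemma 6 and (4) give
$$\operatorname{Var}R\le2\operatorname{Var}L_v(X-\tau,{<}v)+2\operatorname{Var}L_v(\tau,{<}v)=O(\ell^2\gamma/x_v).$$
Put $\psi(r)=\int_0^{\ell x_v}e^{-rt}dt$. Given a past without abort, the mean of $\tau_v$ is
$$\int_0^{\ell x_v}e^{-b_vt}\prod_{u\in N(v),\,u<v}(1-\gamma tX_u)\,dt=\psi(R)\pm\gamma\ell^3x_v^3R .$$
Here we used $0\le e^{-a}-(1-a)\le a^2/2$ and $X_u\le4$. Since $0\le\psi''\le\ell^3x_v^3$ on $[0,\infty)$, taking expectations gives $\bar\tau_v=1/N_v\pm O(\ell^5\gamma x_v^2)$. This is the required formula.

*The abort probability.* Condition on no earlier abort, and let $\phi$ be the density of $\tau_v$ on $(0,\ell x_v)$. It is log-concave and nonincreasing, being a marginal of such a density.

Markov's inequality gives $\tau_v\le8x_v$ with probability at least $1/2$, so $\phi(0)\ge1/(16x_v)$. Monotonicity gives $\phi(32x_v)\le1/(32x_v)$. By log-concavity, the limit of $\phi$ at $\ell x_v$ is at most $2^{-\ell/32}/x_v$. Also $\phi(t)\ge b_v\Pr(\tau_v>t)$. Hence $\tau_v=\ell x_v$ has probability $O(n2^{-\ell/32})$.

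For the other abort condition, apply Lemma 6 to $L_u(\tau-\bar\tau,(u,v))$. By (4) and (5), $\sigma^2\le2\gamma$. Inserting $v$ lowers $y_u$ by at most a further $\gamma\ell$. By (7), this condition adds at most $ne^{1-\ell}$ to $\delta_v$. □

## 5 Choosing the budgets

The final weight of $u$ is $b_u-L_u(\tau,{>}u)$, so we want $b_u$ close to $1+L_u(\bar\tau,{>}u)$. Replacing $\bar\tau$ by $x$ is not accurate enough for our bounds, because small errors at vertices with large $x_v$ can affect vertices with much smaller $x_v$. We therefore fix the budgets one batch at a time, and measure the earlier batches by a fresh run.

Start with $z^0=x$ and $g^0=f(x)$.

**Computation of the budgets of batch $B_j$:**

(0) Run the insertion process afresh on $I_j$, obtaining times $\hat\tau$. For $w\in U_j$, put $\kappa_w=x_w/(2s_j)\le1/2$.

(1) Let $z^j$ approximate, within relative error $2^{-\ell}$, the positive solution on $U_j$ of
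$$\frac1{z_w}=g^{j-1}_w+L_w(\hat\tau,I_j)+\kappa_wL_w(z^{j-1},U_j)+(1-\kappa_w)L_w(z,U_j).\tag{8}$$

(2) For $w\in U_j$, set $g_w^j=g_w^{j-1}+\kappa_wL_w(z^{j-1}-z^j,U_j)$.

(3) For $v\in B_j$, set $b_v=g^j_v+L_v(z^j,{>}v)$.

The factors $\kappa_w$ damp the effect of the noise in $\hat\tau$. In what follows, $\bar\tau$ denotes the means for the budgets actually chosen.

For the analysis, let $\zeta^0=x$ and $s_0=1$. Let $\zeta^j$ equal $\bar\tau$ on $I_j$. On $U_j$, let it be the exact solution of (8) with $\bar\tau$ in place of $\hat\tau$. This vector is determined before stage $j$ begins.

**Lemma 8.** *Whp the following hold for every $j\ge1$.*

(i) *For all $v$, we have $\zeta_v^j=\zeta_v^{j-1}(1\pm O(\alpha s_j))$ and $f_v(\zeta^j)=f_v(\zeta^{j-1})\pm O(\alpha)$.*

(ii) *For $w\in U_j$ and $S\in\{U_j,\,U_{j+1},\,{>}w\}$, we have $|L_w(z^j-\zeta^j,S)|\le\alpha s_j/x_w$.*

(iii) *Every $v\in B_j$ is safe, and $|\bar\tau_v-\zeta^j_v|\le8\alpha s_jx_v$.*

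*Proof.* We use induction on $j$, and first note two consequences of the claims. Summing (i) gives $f(\zeta^j)=1\pm O(J\alpha)$, so Lemma 4 gives $\zeta^j=x(1\pm O(\ell^{-4}))$. Next, for $w\in U_j$ the definition of $\zeta^j$ says that
$$f_w(\zeta^j)=g_w^{j-1}+\kappa_wL_w(z^{j-1}-\zeta^j,U_j).\tag{9}$$
So (ii) implies
$$|g_w^j-f_w(\zeta^j)|\le\alpha/2 .\tag{10}$$
Both (ii) and (10) are trivial at stage 0. Now fix $j$, and write $s,I,U,\zeta$ for $s_j,I_j,U_j,\zeta^j$. Recall that $s_{j-1}\le2s$.

*Proof of (i).* On $I$, the first estimate follows from (iii) at stage $j-1$. On $U$, the vectors $\zeta$ and $\zeta^{j-1}$ solve the equations of Lemma 4 with $c_w=1-\kappa_w$ and, respectively,
$$\begin{aligned}A_w&=g^{j-1}_w+L_w(\bar\tau,I)+\kappa_wL_w(z^{j-1},U),\\ A'_w&=f_w(\zeta^{j-1})+L_w(\zeta^{j-1},I)+\kappa_wL_w(\zeta^{j-1},U).\end{aligned}$$
We have $A'_w\ge\kappa_w/\zeta^{j-1}_w\ge1/(3s)$. By the induction hypothesis, the three pairs of terms differ by at most $\alpha/2$, $O(\alpha s)A'_w$ and $\alpha$. Thus $A_w=A'_w(1\pm O(\alpha s))$, and in particular
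$$A_w\ge1/(4s).\tag{11}$$
Lemma 4 now gives the first estimate on $U$.

For $u\in I$, the value $f_u$ changes by $O(\alpha s/x_u)$, which is $O(\alpha)$ by (5). For $w\in U$, use (9), together with (ii) and (10) at stage $j-1$. The only remaining term is $\kappa_wL_w(\zeta^{j-1}-\zeta,U)$. It is $O(\alpha)$, because $\kappa_wL_w(x,U)\le1/(2s)$.

*Proof of (ii).* Condition on the earlier stages, and put $e_w=L_w(\hat\tau-\bar\tau,I)$. We linearize (8) at $\zeta$, defining $d$ on $U$ by
$$d_w=-\zeta_w^2\big(e_w+(1-\kappa_w)L_w(d,U)\big).\tag{12}$$
Let $P_{pq}=(1-\kappa_p)\gamma\zeta_p\zeta_q$ for adjacent $p,q\in U$, and let $P_{pq}=0$ otherwise. Row $p$ sums to $1-\zeta_pA_p<1$. Hence (12) has a unique solution, and $H=\sum_{k\ge0}P^k$ satisfies
$$\sum_qH_{pq}\zeta_qA_q=1,\qquad \sum_p\zeta_pH_{pq}\le8s .\tag{13}$$
The second bound follows from the first and (11), since $H\operatorname{diag}(1-\kappa)$ is symmetric and so $H_{pq}\le2H_{qp}$.

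For fixed $w$ and $S$, we can write $L_w(d,S)=\sum_{u\in I}a_u(\hat\tau_u-\bar\tau_u)$. The coefficients do not depend on $\hat\tau$, and
$$|a_u|\le\gamma^2\sum_{p\in U\cap N(w)}\ \sum_{q\in U\cap N(u)}\zeta_pH_{pq}\zeta_q .$$
The second part of (13) gives $x_u|a_u|=O(\gamma s)$. As $L_q(\bar\tau,I)\le A_q$, the first part gives $\sum_u\bar\tau_u|a_u|\le L_w(\zeta,U)=O(1/x_w)$. So $\sum_ua_u^2x_u^2=O(\gamma s/x_w)$.

For $e_w$, the corresponding sum is $O(\gamma A_w)$. By Lemmas 6 and 7, whp
$$|L_w(d,S)|=O\big(\ell^2\sqrt{\gamma s/x_w}\big),\qquad |e_w|=O\big(\ell^2\sqrt{\gamma A_w}\big)\le A_w/2$$
for all the pairs $w,S$ in (ii).

Since $A_w\le1/\zeta_w$, equation (12) gives $|d_w|/\zeta_w=O(\ell^2\sqrt{\gamma x_w})$. Expanding the reciprocal,
$$\frac1{\zeta_w+d_w}=A_w+e_w\pm O(\ell^4\gamma)+(1-\kappa_w)L_w(\zeta+d,U).$$
Without its error term, this is equation (8). Lemma 4 and (11) give $z^j=(\zeta+d)(1\pm O(\ell^4\gamma s))$. As $s\ge x_w$, we conclude that
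$$|L_w(z^j-\zeta,S)|=O(\ell^2\sqrt\gamma+\ell^4\gamma)\,s/x_w\le\alpha s/x_w .$$

*Proof of (iii).* Take the vertices $v\in B_j$ in order. By (ii), (10) and (5),
$$b_v+L_v(\zeta,{<}v)=1/\zeta_v\pm3\alpha .$$
Replacing $\zeta$ by $\bar\tau$ on the left changes it by at most $8\alpha sL_v(x,B_j)$. This is at most $4\alpha/\ell$ by (4)–(6). So $N_v=1/\zeta_v\pm\frac72\alpha$, which gives the first condition for safety.

Let $\zeta'$ equal $\bar\tau$ before $v$, and $\zeta$ from $v$ on. Then $\zeta'=\zeta(1\pm O(\alpha s))$, so $f_u(\zeta')=f_u(\zeta)\pm O(\alpha)$ for $u\le v$. Also $N_u=1/\zeta'_u\pm O(\alpha)$ for $u\le v$, using Lemma 7 when $u<v$. Therefore
$$b_u-L_u(\bar\tau,(u,v))=f_u(\zeta)+L_u(\zeta,{\ge}v)\pm O(\alpha),$$
which implies (7). Now Lemma 7 applies to $v$ and gives $1/\bar\tau_v=1/\zeta_v\pm4\alpha$. Hence $|\bar\tau_v-\zeta_v|\le8\alpha x_v^2\le8\alpha sx_v$. □

With all budgets fixed, run the process afresh on $V$. Lemma 8 gives $f_u(\bar\tau)=1\pm O(\ell^{-4})$ for all $u$. Apply Lemma 7, and then Lemma 6 with $\sigma^2\le2\gamma$. Whp the run does not abort, and
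$$y_u=b_u-L_u(\tau,{>}u)=f_u(\bar\tau)\pm O(\alpha).$$
Together with Lemma 5, this proves:

**Theorem 2.** *Whp a fresh run with the computed budgets does not abort and ends with $|y_v-1|\le\eta$ for all $v$. Given the budgets and the times $\tau$ of such a run, its matching has distribution exactly $\Pi_{\gamma,y}$.*

## 6 Parallel simulation

Call a procedure *efficient* if it takes $\ell^{O(1)}$ time and $(m+n)\ell^{O(1)}$ work. If a procedure exceeds its bound or meets parameters outside their stated range, we stop and return the empty matching. A mating is efficient, by pointer jumping along paths and cycles. It remains to solve the equations, to perform the insertions, and to reach activity $\lambda$.

For the equations we use the solver of Peng and Spielman [PS14, Theorem 1.2 and Appendix A]. Consider a positive definite, symmetric, diagonally dominant system with $n$ unknowns, $O(m+n)$ nonzero entries and condition number $n^{O(1)}$. With probability at least $1/2$, their algorithm solves it to precision $2^{-O(\ell)}$, and it is efficient in our sense. We repeat it $\ell$ times and keep the smallest residual.

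**Lemma 9.** *For positive $A$ and $c$, the system $1/z_w=A_w+c_wL_w(z,U)$ has a unique positive solution. If $A_w\in[\frac12,2n]$ and $c_w\in[\frac12,1]$, an efficient procedure finds it whp within relative error $2^{-\ell}$.*

*Proof.* Uniqueness follows from Lemma 4. For existence, replace $c$ by $tc$ with $t>0$. Consider the tree of all walks in $G[U]$ starting at $w$. Give a step from $p$ to $q$ the weight $(\gamma c_p/(A_pA_q))^{1/2}$, and let $T$ be the bounded symmetric adjacency operator of this tree.

Define $A_wz_w(t)$ as the root entry of $(\mathrm{Id}+i\sqrt t\,T)^{-1}$. The Schur complement formula shows that $z(t)$ solves the system. As the tree is bipartite, this entry equals the root entry of $(\mathrm{Id}+tT^2)^{-1}$. So $z_w(t)$ is positive, and it extends analytically to $\operatorname{Re}t>0$ with modulus at most $1/A_w$.

We follow the solution up to $t=1$ on a grid of step $1/(2\ell)$ in $\log t$, keeping the absolute error below $4^{-\ell}$. For $t\le8^{-\ell}$ the value $1/A_w$ is accurate enough, so $O(\ell^2)$ grid points suffice.

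By Cauchy's estimate, the $\ell$-th derivative of $z_w$ in $\log t$ is at most $2\,\ell!$ in modulus. Its $\ell$-th difference on the grid is therefore at most $2^{1-\ell}$. Extrapolating from the last $\ell$ computed values predicts the next one within $3\cdot2^{-\ell}$.

We correct the prediction by Newton's method in the variables $\log z_w$, applied to
$$A_wz_w/c_w+tz_wL_w(z,U)=1/c_w .$$
The Jacobian has off-diagonal entries $t\gamma z_pz_q$ on the edges. Each diagonal entry exceeds the sum of the others in its row by $A_wz_w/c_w$. Since $1/(4n)\le z_w(t)\le2$, the Jacobian, its inverse and the second derivatives have norm $n^{O(1)}$ near the solution. With the solver of [PS14], a step turns an error $r$ into $n^{O(1)}r^2+8^{-\ell}$. Two steps restore the required accuracy. □

**Lemma 10.** *If all inserted vertices are safe, an efficient procedure simulates the insertion process up to negligible variation distance.*

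*Proof.* We insert a batch $B_j$ as follows. The *participants* are the free vertices of $I_j$ and all vertices $u\in B_j$, the latter with $y_u=b_u$. Each participant $u$ reserves disjoint slots in $[0,y_u]$: one of length $\gamma\ell x_v$ for each later neighbor $v\in B_j$. By (6), (7) and the absence of an earlier abort, the slots fill at most half of the interval.

Each participant then draws one uniform point of its interval. If the point of $u$ lies in the slot of $v$ at offset $\gamma t$, draw an arc $u\to v$ and use $T_u=t$ in the insertion of $v$, provided $u$ is free. In all other insertions of the batch, use $T_u=\infty$.

To check the distribution, take the insertions in order. After inserting $v$, delete the initial segment of length $\gamma\tau_v$ from each of its slots. Given the past, the points of the free vertices are independent and uniform on the undeleted sets, whose lengths are the current weights $y_u$. So $\Pr(T_u\le t)=\gamma t/y_u$ for $t\le\ell x_v$, as required.

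A vertex can be taken by a later neighbor only along its own arc. The outcome at $v$ therefore depends only on $T_v$, its incoming arcs, and the outcomes at their tails. Vertices have outgoing arcs independently, with probability at most $1/2$. So whp no directed path has length $\ell$, and $\ell$ rounds of minimum computations determine the batch. We then update all weights by summing over adjacency lists. □

Compute the budgets, perform $\ell$ independent runs, and rescale their weights by $1/(1-\eta)$. Conditional on the budgets and the times of these runs, their matchings are whp valid independent right parents. Theorems 1 and 2 give:

**Theorem 3.** *On every simple graph with at most $n$ vertices and $m$ edges, an efficient procedure samples from $\Pi_{\lambda_0}$ up to negligible variation distance.*

Now fix $\lambda>0$, and take $C$ large enough that $\theta=\lambda_0/\lambda<1$. We use the field dynamics of Chen, Feng, Yin and Zhang [CFYZ21].

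**A step of the field dynamics:**

(0) Keep each edge of the current matching independently with probability $1-\theta$.

(1) Add a sample from $\Pi_{\lambda_0}$ on the subgraph induced by the vertices now free.

Under $\Pi_\lambda$, the discarded edges have exactly the distribution in (1), given the kept ones. So $\Pi_\lambda$ is stationary.

We need the log-Sobolev inequality of Miao and Yin [MY26, Theorem 1.4 and Corollary 4.3]. For each $\lambda>0$ there is a constant $C_\lambda$ such that, on every simple graph with $n$ vertices and for every function $h$,
$$\operatorname{Ent}_{\Pi_\lambda}(h^2)\le C_\lambda\log n\sum_e\mathbb E\operatorname{Var}_e(h).\tag{14}$$
Here $\operatorname{Ent}h=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$, and the subscript $e$ means conditioning on all edges other than $e$.

**Lemma 11.** *A step of the field dynamics multiplies $D(\nu\|\Pi_\lambda)$ by at most $\exp(-\theta/(C_\lambda\log n))$.*

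*Proof.* Assume $m\ge1$, and let $h$ be the density of $\nu$. Resampling edge $e$ given the others lowers the relative entropy by $\mathbb E\operatorname{Ent}_eh\ge\mathbb E\operatorname{Var}_e\sqrt h$. By (14), resampling a uniform edge multiplies it, on average over the edge, by at most $1-1/(C_\lambda m\log n)$.

Perform a Poisson number of such updates, with mean $m\log\frac1{1-\theta}$. Averaged over the sequence of chosen edges, the resulting relative entropy is at most $(1-\theta)^{1/(C_\lambda\log n)}D(\nu\|\Pi_\lambda)$.

The set $T$ of chosen edges contains each edge independently with probability $\theta$, and the updates leave $M\setminus T$ unchanged. By data processing and convexity, the same bound holds between the distributions of $M\setminus T$ under $\nu$ and under $\Pi_\lambda$. These are the distributions of the kept edges in (0). Step (1) cannot increase the relative entropy. □

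Start from the empty matching, whose relative entropy is $O_\lambda(n\log n)$. After $\lceil C_\lambda\ell^2/\theta\rceil=O_\lambda(\ell^{22})$ steps, this is reduced by a factor $e^{-\ell}$. Implement each step by Theorem 3, and add the variation errors. If $C$ is large enough in terms of $\lambda$, the total error is at most $\epsilon$. We have proved our main result.

**Theorem 4.** *There is an absolute constant $c$ with the following property. For every fixed $\lambda>0$, a randomized CREW PRAM algorithm with unit-cost real arithmetic, given a simple graph with $n$ vertices and $m$ edges and $0<\epsilon<1/2$, outputs a matching within variation distance $\epsilon$ of $\Pi_\lambda$. Every run takes*
$$O_\lambda\big(\log^c(n/\epsilon)\big)\ \text{ time}\qquad\text{and}\qquad O_\lambda\big((m+n)\log^c(n/\epsilon)\big)\ \text{ work}.$$
*For $\lambda=1$, this is an almost uniform generator for the set of all matchings.*

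## 7 A lower bound for local mating

In the system of [DSS96], generation 0 is a uniformly random single edge. An offspring of two independent parents is obtained from the left parent by deleting the common edges, and adding those edges of the right parent that touch no edge of the left one.

Theorem 7 of that paper asserts convergence in $O(\log n)$ generations. Its argument uses a single eigenbasis for the transition matrices of all generations. The following example shows that the assertion fails.

**Theorem 5.** *For every large $d$, there is a tree on $(d+1)^2$ vertices for which each generation $t\le d/2$ of that system is at variation distance at least $1/50$ from uniform.*

*Proof.* Join a center $c$ to $d$ leaves and to vertices $u_1,\dots,u_d$. Give each $u_i$ its own $d$ leaves. In a uniform matching, some edge $cu_i$ is present with probability at most $1/(d+1)$, and each $u_i$ is free with probability at most $1/(d+1)$.

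Choose $t_0$ with $d/4<2^{t_0}\le d/2$. Before generation $t_0$, individuals have at most $d/2$ edges. Under the uniform distribution, this event has probability at most $2/d$.

An individual of generation $t_0$ descends from $2^{t_0}$ independent uniform edges. If one of these is an edge $cu_i$ disjoint from all the others, it survives every mating. This happens with probability at least
$$\frac d{4(d+2)}\Big(1-\frac3{d+2}\Big)^{d/2}\ge\frac1{20}.$$
By symmetry, any later right parent contains a given $cu_i$ with probability at most $1/d$. So for the next $d/2$ generations, some $cu_i$ is present with probability at least $\frac1{20}(1-1/d)^{d/2}\ge\frac1{40}$. □

## 8 Conclusions and Open Problems

At every fixed activity, the matchings of an arbitrary simple graph can be sampled in polylogarithmic time with nearly linear arithmetic work. The exponent of the logarithm is large, and we have not tried to reduce it.

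Our sampler is approximate, and we do not know whether an exact one can meet the same bounds in expectation. We also leave open whether the work can remain nearly linear when $\lambda$ grows polynomially with $n$. Finally, it would be interesting to attain the $\tilde O(n^2/\epsilon^2)$ work of the counting algorithm in [MY26] in polylogarithmic time.
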